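# Limits of Treatment Effects Inference with High-Dimensional Instruments and Control Variables: A Degrees-of-Freedom Bound for General Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regularization has been proposed as a route to root-$n$ inference on a treatment effect when the controls are numerous and not sparse. This paper bounds what any method can achieve. We study a linear instrumental variables model with $O(n)$ instruments and with Gaussian errors and instrument innovations. The $p\gtrsim n$ controls may follow any distribution with a bounded second-moment matrix and norm $O(\sqrt p)$. Let $\nu$ be the mass at zero of the limiting spectral distribution of their $n\times n$ Gram matrix. We prove that the local asymptotic minimax variance is at least $1/\nu$ times its value without controls, so no estimator is uniformly root-$n$ consistent when $\nu=0$. The bound holds even if the distribution of the controls is known up to a density ratio $1\pm n^{-o(1)}$ and all control coefficients have norm at most $n^{-1/4+\kappa}$, $\kappa>0$. For dummy designs and designs with independent components, $\nu$ equals the limiting share of residual degrees of freedom. When this equality holds and $\nu>0$, the bound is attained on shrinking neighborhoods by applying ridge to the instruments and no shrinkage to the controls. For two and three balanced crossed factors, the root-$n$ thresholds for $p/n$ are $2$ and $1.089\ldots$. For one factor there is no finite threshold.

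## 1 Introduction

An instrument is often credible only after conditioning on a long list of controls. Sparsity makes such lists tractable (Belloni, Chernozhukov and Hansen, 2014), but it is hard to justify for fixed effects or series terms. On the instrument side, ridge regularization can take the place of sparsity (Hansen and Kozbur, 2014). It is natural to ask whether it can do so for the controls.

Chen, Feng, Galvao and Ge (2025), henceforth CFGG, propose a split-sample estimator that uses ridge regression in both roles. They state root-$n$ asymptotic normality in a framework where the number $p$ of controls may exceed the sample size $n$ and the controls have no specified distribution. Their proof treats as bounded the reciprocal of the share of degrees of freedom left after ridge partialling out. The question is whether a better proof, or a better estimator, could do without this property.

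Existing results answer this only for particular designs. Least squares gives root-$n$ inference when $\lim p/n<1$ (Cattaneo, Jansson and Newey, 2018). With Gaussian controls of known covariance, moment methods reach that rate for any finite limit (Dicker, 2014; Chen, Liu and Mukherjee, 2024). Unknown covariance makes the problem harder (Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

The closest result is Lu (2026). For designs with independent components and $\lim p/n>1$, he finds the minimax rate for a regression coefficient and shows that it is slower than root-$n$. His lower bound is a worst case over Gaussian designs. It does not say what is possible near another design, such as a set of dummies. Armstrong, Kolesár and Kwon (2020) do treat arbitrary designs, but as fixed. There the least favorable coefficients may depend on the realized regressors, so the bounds do not carry over to random sampling, as the known-covariance results show.

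This paper proves a lower bound that holds near every design distribution satisfying two boundedness conditions. The design enters through a single number $\nu$, the atom at zero of the limiting spectrum of the Gram matrix. The asymptotic minimax variance is at least $V/\nu$, where $V$ is its value without controls. We also give a matching estimator when $\nu$ is the limiting share of residual degrees of freedom, a condition that we verify for dummies and for independent components. For these designs, shrinkage cannot recover the degrees of freedom that least squares spends on the controls, even when their coefficients are known to be small.

Relative to Lu (2026), the bound covers discrete and other non-Gaussian designs, the boundary $p/n\to1$, vanishing coefficients, vanishing uncertainty about the design, and many instruments. It also gives the exact constant. It does not give the rate when $\nu=0$.

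The proof uses a prior that ties the coefficients to the design distribution, a general idea found in Robins et al. (2009) and Verzelen and Gassiat (2018). Our prior is built so that, for every design, the posterior covariance of the confounding term is a multiple of a ridge smoother. Finite differences of these smoothers then imitate a treatment effect on almost all of the column space of the controls. For the instruments we use established tools: a random-effects prior as in Chamberlain and Imbens (2004), and a bias-corrected ridge first stage as in Farbmacher et al. (2024).

Section 2 sets up the model and Section 3 defines the matching estimator. Section 4 states the main results, Section 5 treats confidence intervals, and Section 6 computes $\nu$ in examples. Section 7 concludes, and the Appendix contains the proofs.

## 2 Model

We observe $n$ independent rows of $(y,d,Z,X)$, where

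$$
y=\alpha d+X\gamma_y+\epsilon,\qquad d=Z\pi+X\gamma_d+v,\qquad Z=XB+W. \tag{1}
$$

The $n\times p$ matrix $X$ holds the controls and the $n\times q$ matrix $Z$ holds the excluded instruments. The rows $X_i\sim P$, $W_i\sim N(0,I_q)$ and $(\epsilon_i,v_i)\sim N(0,\Omega)$ are independent. The target is the scalar $\alpha$.

Fix $\alpha_0,\beta\in\mathbb R$ and $s,\sigma^2,\omega^2>0$, and put

$$
\Omega_0=\begin{pmatrix}\sigma^2&\beta\sigma^2\\ \beta\sigma^2&\omega^2+\beta^2\sigma^2\end{pmatrix}.
$$

Fix also a reference distribution $P_0$ for the controls, which depends on $n$. For $\delta\in(0,1]$, let

$$
\mathcal P(\delta)=\{P\ll P_0:\ |dP/dP_0-1|\le\delta\}.
$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The parameter space $\Theta_n(\rho,\delta)$ is defined by

$$
|\alpha-\alpha_0|,\ \big|\|\pi\|^2-s\big|,\ \|\Omega-\Omega_0\|\le n^{-1/4},\qquad
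\|B\|,\ \|\gamma_y\|,\ \|\gamma_d\|\le\rho,\qquad P\in\mathcal P(\delta).
$$

An estimator may use $P_0$, $\rho$, $\delta$ and all the fixed constants. A lower bound on this space applies to every larger model. If $\delta\le1/2$ and $P_0$ has a well-conditioned second-moment matrix, as CFGG require, then so does every $P\in\mathcal P(\delta)$.

Let $\mathcal L\ge0$ be a bounded, continuous, even loss that is nondecreasing on $[0,\infty)$. The minimax risk is

$$
\mathcal R_n(\rho,\delta)=\inf_{\widehat\alpha}\ \sup_{\Theta_n(\rho,\delta)}\mathrm E\,\mathcal L\big(\sqrt n(\widehat\alpha-\alpha)\big).
$$

## 3 The estimator

The estimator below serves to show that the lower bound is sharp. Let $M$ be the orthogonal projection onto the complement of the column space of $X$. Let $m=\operatorname{tr}M=n-\operatorname{rank}X$ be the residual degrees of freedom.

The first step forms a ridge smoother and removes from the treatment its correlation with the structural error:

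$$
A=Z(Z^\top Z+q\eta I)^{-1}Z^\top,\qquad \eta=\omega^2/s,\qquad \widetilde d=d-\beta(y-\alpha_0d).
$$

The second step projects out the controls with no penalty:

$$
\widehat\alpha=\frac{y^\top T\widetilde d}{d^\top T\widetilde d},\qquad T=M\Big(A-\frac{\operatorname{tr}(MA)}{m}I\Big). \tag{2}
$$

Since $X^\top T=0$, the controls cause no bias. Since $\operatorname{tr}T=0$, the many-instrument bias is removed without splitting the sample.

For control coefficients of unrestricted size we use a variant. Let $U$ be an $n\times m$ matrix with orthonormal columns and $UU^\top=M$. Define $\check\alpha$ by applying (2), with no controls, to the $m$ observations $(U^\top y,U^\top d,U^\top Z)$.

## 4 Theoretical results

### 4.1 Assumptions

Let $K=XX^\top/p$, and let $F_n$ be the empirical distribution of its $n$ eigenvalues.

**Assumption 1.** (i) For a constant $C_0$,

$$
n\le C_0p,\qquad \|\mathrm E_{P_0}X_iX_i^\top\|\le C_0,\qquad nP_0(\|X_i\|^2>C_0p)\to0.
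$$

(ii) Under $P_0$, $F_n$ converges weakly in probability to a nonrandom distribution $F$. We write $\nu=F(\{0\})$.

The controls may be discrete or continuous, with arbitrary dependence among them, and $p/n$ may diverge. Given (i), part (ii) always holds along subsequences. Indeed, $F_n$ is tight, and it concentrates because one observation moves it by at most $2/n$.

**Assumption 2.** $q\ge1$ and $q/n\to\tau\in[0,\infty)$.

This covers a single instrument, the regime of Bekker (1994), and more instruments than observations.

**Assumption 3.** Under $P_0$, $m/n\to\nu$ in probability.

Assumption 3 excludes a positive share of eigenvalues that tend to zero without being zero. The lower bound does not use it.

### 4.2 Asymptotic results

Let $\ell=\ell(\tau)$ be the positive root of $\ell=\omega^2+s\tau\ell/(s+\tau\ell)$, and define

$$
\mathcal I=\omega^2+s-\ell=\frac{s^2}{s+\tau\ell},\qquad
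V(\tau)=\frac{\sigma^2}{\mathcal I}=\sigma^2\Big(\frac1s+\frac{\tau\ell}{s^2}\Big).
$$

Thus $V(0)=\sigma^2/s$ is the usual instrumental variables variance. Let $\zeta$ be standard normal.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $\rho_n\ge n^{-1/4+\kappa}$ for some $\kappa>0$ and that $\log(1/\delta_n)=o(\log n)$. If $\nu>0$, then*

$$
\liminf_{n\to\infty}\mathcal R_n(\rho_n,\delta_n)\ \ge\ \mathrm E\,\mathcal L\Big(\sqrt{V(\tau)/\nu}\ \zeta\Big).
$$

*If $\nu=0$, then $\mathcal R_n(\rho_n,\delta_n)\to\sup\mathcal L$.*

When $\nu=0$, take $\mathcal L(x)=|x|/(1+|x|)$. Then every estimator has a sequence of parameters in $\Theta_n(\rho_n,\delta_n)$ along which $\sqrt n$ times its absolute error diverges in probability.

**Theorem 2.** *Let Assumptions 1–3 hold with $\nu>0$, and let $\delta_n\to0$. The following hold along every sequence of parameters in $\Theta_n(\rho_n,\delta_n)$.*

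*(i) If $\rho_n\to0$, then $\sqrt n(\widehat\alpha-\alpha)\xrightarrow{d}N(0,V(\tau)/\nu)$.*

*(ii) For any $\rho_n\le\infty$, $\sqrt n(\check\alpha-\alpha)\xrightarrow{d}N(0,V(\tau/\nu)/\nu)$. The estimator $\check\alpha$ remains root-$n$ consistent if it is computed with $\widetilde d=d$ and any fixed $\eta>0$.*

The last statement shows that the rate requires no knowledge of the constants. The two theorems give the following characterization.

**Corollary 1.** *Let Assumptions 1–3 hold, with $\rho_n,\delta_n$ as in Theorem 1 and $\delta_n\to0$. An estimator that is uniformly root-$n$ consistent on $\Theta_n(\rho_n,\delta_n)$ exists if and only if $\nu>0$. If in addition $\rho_n\to0$ or $\tau=0$, then $\mathcal R_n(\rho_n,\delta_n)$ converges to the bound in Theorem 1.*

**Remark 1.** Ridge partialling out with penalty $\eta_x\to0$, on the scale of $K$, leaves a share

$$
\int\frac{\eta_x}{\lambda+\eta_x}\,dF_n(\lambda)\le\nu+o_p(1)
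$$

of the degrees of freedom. By eigenvalue interlacing, passing to a subsample cannot increase their number. So, for a split in fixed proportions, the step of CFGG's proof mentioned in Section 1 requires $\nu>0$. Theorem 1 shows that every uniformly root-$n$ consistent procedure requires it.

**Remark 2.** The exponent $1/4$ cannot be improved. Suppose that $q=1$ and $\rho_n=o(n^{-1/4})$. The estimator $Z^\top y/Z^\top d$ ignores the controls, and its confounding term is $B^\top X^\top X\gamma_y/n=O_p(\rho_n^2)=o_p(n^{-1/2})$. Its asymptotic variance is therefore $V(0)$ for every value of $\nu$.

**Remark 3.** The condition on $\delta_n$ cannot be weakened to $\delta_n\ge n^{-c}$ for any fixed $c>0$. Take $q=1$, $P_0=N(0,I_p)$ and $p=2n$, so that $\nu=0$. Let $\rho_n=n^{-1/4+\kappa}$ and $\delta_n=n^{-2\kappa}$, with $0<\kappa<1/4$. As in the known-covariance moment estimators, let $D$ have unit diagonal and off-diagonal entries $-X_i^\top X_j/(n-1)$. With $\Sigma=\mathrm E_PX_iX_i^\top$, the statistic $Z^\top D(y-\alpha d)/n$ has mean

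$$
B^\top(\Sigma-\Sigma^2)\gamma_y=O(\rho_n^2\delta_n)=O(n^{-1/2}).
$$

Its variance is $O(1/n+p/n^2)$ by Hoeffding's formula for U-statistics. Likewise $Z^\top Dd/n=\pi+o_p(1)$. Hence $Z^\top Dy/Z^\top Dd$ is root-$n$ consistent.

## 5 Inference

The bound also limits the length of confidence intervals, whatever variance estimator they use. Write $z_u$ for the $u$-quantile of $\zeta$.

**Corollary 2.** *Under the conditions of Theorem 1, suppose that an interval has asymptotic coverage at least $1-u\in(0,1)$, and has length at most $2c/\sqrt n$ with probability tending to one, both uniformly on $\Theta_n(\rho_n,\delta_n)$. Then $\nu>0$ and $c\ge z_{1-u/2}\sqrt{V(\tau)/\nu}$.*

To see this, apply Theorem 1 to the midpoint of the interval, with continuous losses increasing to $\mathbf 1\{|x|>c\}$. Under the conditions of Theorem 2(i), the interval $\widehat\alpha\pm z_{1-u/2}\sqrt{V(\tau)/m}$ attains this length asymptotically.

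## 6 Examples

We now compute $\nu$ and verify Assumption 3.

**Theorem 3.** *Let $p/n\to\tau_x\in(0,\infty)$. In each case below, Assumption 1(i) holds and Assumption 1(ii) implies Assumption 3.*

*(i) Independent components. Let $X_i=\Sigma^{1/2}x_i$, where the entries of $x_i$ are independent draws from a fixed sub-Gaussian law with mean zero and unit variance. Let the eigenvalues of $\Sigma$ be bounded away from zero and infinity. Then $\nu=\max(1-\tau_x,0)$.*

*(ii) Dummies. Let $X_i=\sqrt p\,x_i$, where $x_i\in\{0,1\}^p$ has at most $k$ ones and each dummy has frequency at most $C/p$, for constants $k$ and $C$. Their joint law is otherwise arbitrary.*

*(iii) Balanced crossed factors. In (ii), let $x_i$ encode $k$ independent factors, each uniform on $p/k$ levels. Then Assumption 1(ii) holds and*

$$
\nu=\max_{0\le x\le1}\Big\{kx^{k-1}-(k-1)x^k-\tau_x\big(1-e^{-kx^{k-1}/\tau_x}\big)\Big\}. \tag{3}
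$$

Formula (3) is deduced from the rank formula of Coja-Oghlan et al. (2019). It is continuous and nonincreasing in $\tau_x$. For $k\ge3$ it first vanishes at the reciprocal of the satisfiability threshold of random $k$-XORSAT (Pittel and Sorkin, 2016). Corollary 1 turns this threshold for the rank into a threshold for all estimators. The last column of the table uses the ratio in CFGG's simulations.

| Controls | Root-$n$ estimation is possible exactly when | $\nu$ at $\tau_x=1.4$ |
|---|---|---|
| Independent components | $\tau_x<1$ | $0$ |
| One factor | $\tau_x$ is any finite value | $0.285$ |
| Two crossed factors | $\tau_x<2$ | $0.036$ |
| Three crossed factors | $\tau_x<1.089\ldots$ | $0$ |
| Four crossed factors | $\tau_x<1.023\ldots$ | $0$ |

Root-$n$ inference with more non-sparse controls than observations is thus possible for some designs, and the ratio $p/n$ alone does not decide the matter.

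## 7 Conclusion

Under Assumptions 1 and 2, small control coefficients and slight uncertainty about the design inflate the minimax variance by a factor of at least $1/\nu$. Under Assumption 3 the factor is exact on shrinking neighborhoods, and unpenalized partialling out attains it.

Three questions are not settled here: the minimax rate for a general design with $\nu=0$, sharpness without Assumption 3, and the exact constant when $\tau>0$ and the control coefficients lie in a ball of fixed radius. The upper bounds are proved only for Gaussian errors and instrument innovations.

## A Appendix

We use two elementary facts.

**(G)** Two Gaussian laws with equal means and covariances $\Sigma_1,\Sigma_2$ have total variation distance at most $C\|\Sigma_1-\Sigma_2\|_F/\lambda_{\min}(\Sigma_1)$, for an absolute constant $C$. This follows from Pinsker's inequality.

**(S)** If $e$ is uniform on the unit sphere of $\mathbb R^n$ and $G$ is symmetric, then $e^\top Ge$ has mean $\operatorname{tr}G/n$ and variance at most $2\|G\|^2/n$.

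### A.1 Proof of Theorem 1

Replacing $y$ by $y-\alpha_0d$, assume $\alpha_0=0$. Shrinking the parameter space, assume $\kappa<1/4$ and $\delta_n\le1/\log n$.

We may also assume that $P_0$ is supported on $\mathcal X=\{x:\|x\|^2\le C_0p\}$. To see this, let $P'$ lie in the $\delta_n$-neighborhood of $P_0(\cdot\mid\mathcal X)$. Then $P_0(\mathcal X)P'+P_0(\cdot\cap\mathcal X^c)$ lies in $\mathcal P(\delta_n)$, and samples from these two laws agree with probability at least $1-nP_0(\mathcal X^c)$ under a coupling. The conditioning leaves $F$ unchanged and at most doubles $C_0$.

**Step 1: the prior.** Fix $\varepsilon>0$. By Lemma A.1 below, there is a polynomial $\Psi$, of degree at most $L+1$ say, with

$$
\Psi(0)=1,\qquad 0<\int\Psi^2\,dF<\nu+\varepsilon.
$$

Put $t=\delta_n/\log^2n$, so that $1/t=n^{o(1)}$. Lemma A.2 provides random vectors $g=(g_0,\dots,g_L)$ in $\mathbb R^p$, with $\mathrm E\|g_j\|^2\le1$, and laws $\bar P_g\in\mathcal P(\delta_n)$. Given $g$, draw the rows of $X$ from $\bar P_g$. By that lemma, after a change of $O(n^{-2})$ in total variation to the law of $(g,X)$,

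$$
Xg_j\mid X\sim N(0,R_j)\ \text{ independently over } j,\qquad R_j=K(I+jtK)^{-1}. \tag{4}
$$

Lemma A.3 provides constants $c_j=O(t^{-L})$ such that $\Phi=I+\sum_jc_jR_j$ satisfies

$$
\|\Phi\|=O_p(\log^{L+1}n),\qquad \frac1n\operatorname{tr}\Phi^2\xrightarrow{p}\int\Psi^2\,dF. \tag{5}
$$

Also $\|R_j\|\le\|K\|=O_p(\log n)$, by Lemma A.1. These statements are uniform over $\mathcal P(\delta_n)$, so they hold under the mixture.

Independently of $(g,X)$, draw $\pi_0\sim N(0,sI_q/q)$ if $\tau>0$. If $\tau=0$, fix any $\pi_0$ with $\|\pi_0\|^2=s$. For fixed $h\in\mathbb R$, set

$$
a=\frac h{\sqrt n},\qquad r=n^{-1/4+\kappa/2},\qquad \chi=\frac{\ell}{\omega^2}-1,
$$

$$
b_1=\frac ar\sum_jc_jg_j,\qquad b_2=r\sum_jg_j.
$$

Take a standard Gaussian matrix $W$, $u_0\sim N(0,\omega^2I)$ and $e\sim N(0,\sigma^2I)$, independent of each other and of everything above. Generate

$$
\begin{aligned}
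Z&=W+Xb_1\pi_0^\top, & u&=u_0-\chi\omega^2Xb_1, & \xi&=Z\pi_0-\chi u,\\
y&=a\xi+Xb_2+e, & d&=Z\pi_0+u+\beta y.
\end{aligned} \tag{6}
$$

Given $(g,\pi_0)$, this is an instance of model (1). With $b_3=b_2+a\chi^2\omega^2b_1$ and $e_1=e-a\chi u_0$, we have $y=aZ\pi_0+Xb_3+e_1$. Hence (1) holds with

$$
\alpha=\frac a{1+a\beta},\qquad \pi=(1+a\beta)\pi_0,\qquad B=b_1\pi_0^\top,
$$

$$
\gamma_d=\beta b_3-\chi\omega^2b_1,\qquad \gamma_y=b_3-\alpha\gamma_d,\qquad v=u_0+\beta e_1,\qquad \epsilon=e_1-\alpha v.
$$

Here $\sqrt n\,\alpha\to h$, $\Omega=\Omega_0+O(n^{-1/2})$ and $\|\pi\|^2=s+O_p(n^{-1/2})$. Moreover,

$$
\|b_2\|=O_p(r),\qquad \|b_1\|=O_p(n^{-1/4-\kappa/2}t^{-L}),
$$

and both are $o_p(\rho_n)$. So the parameter lies in $\Theta_n(\rho_n,\delta_n)$ with prior probability tending to one.

**Step 2: integrating out the control coefficients.** Work under (4) and condition on $(X,\pi_0)$. Put

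$$
\Xi=[Z,\ u/\omega],\qquad \vartheta=(\pi_0^\top,-\chi\omega)^\top,\qquad y'=Xb_2+e.
$$

Then $\Xi=[W,\ u_0/\omega]+Xb_1\vartheta^\top$ and $\xi=\Xi\vartheta$. The pair $(\operatorname{vec}\Xi,y')$ is centered Gaussian, with

$$
\begin{aligned}
\operatorname{Var}(\operatorname{vec}\Xi)&=I+\vartheta\vartheta^\top\otimes\frac{a^2}{r^2}\sum_jc_j^2R_j,\\
\operatorname{Cov}(y',\operatorname{vec}\Xi)&=\vartheta^\top\otimes a(\Phi-I),\\
\operatorname{Var}(y')&=\Gamma:=\sigma^2I+r^2\sum_jR_j.
\end{aligned}
$$

Its covariance matrix has smallest eigenvalue at least $\min(1,\sigma^2)$, because of the independent noise $(W,u_0,e)$. The matrix $\Gamma$ does not depend on $h$, and $\|\Gamma-\sigma^2I\|=o_p(1)$.

Compare this with the law under which $\Xi$ is standard Gaussian and

$$
y'=a(\Phi-I)\Xi\vartheta+\Gamma^{1/2}e',
$$

with $e'$ an independent standard Gaussian vector. The cross-covariances agree. The two covariance matrices therefore differ in Frobenius norm by at most

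$$
\|\vartheta\|^2\sqrt n\Big(\frac{a^2}{r^2}\|K\|\sum_jc_j^2+a^2\|\Phi-I\|^2\Big)=O_p(n^{-\kappa+o(1)}).
$$

By (G), we may pass to the comparison law at a cost of $o(1)$ in total variation. Under it, $X$, $\pi_0$, $Z$, $u$ and $e'$ are independent, $Z$ is standard Gaussian, $u\sim N(0,\omega^2I)$, and

$$
d^\circ:=d-\beta y=Z\pi_0+u,\qquad y=a\Phi\xi+\Gamma^{1/2}e'.
$$

The signal $a\xi$ in (6) has thus become $a\Phi\xi$.

**Step 3: the remaining information.** The data are equivalent to $(X,Z,d^\circ,y)$, and the law of $(X,Z,d^\circ)$ does not depend on $h$. Condition on this triple.

If $\tau>0$, then $\xi=d^\circ-(\ell/\omega^2)u$ is conditionally Gaussian, with covariance at most $(\ell^2/\omega^2)I$ and mean

$$
\bar\xi=(I-\ell S^{-1})d^\circ,\qquad S=\omega^2I+sZZ^\top/q.
$$

If $\tau=0$, then $\chi=0$, and $\xi$ equals the known vector $\bar\xi:=Z\pi_0$.

In both cases the conditional covariance of $a\Phi\xi$ has Frobenius norm $O(n^{-1/2}\|\Phi\|^2)=o_p(1)$. By (G), the law of the data is within $o(1)$ of the law $Q_{n,h}$ under which

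$$
y\mid X,Z,d^\circ\ \sim\ N\big(hn^{-1/2}\Phi\bar\xi,\ \Gamma\big).
$$

This is a conditional Gaussian shift, with

$$
\log\frac{dQ_{n,h}}{dQ_{n,0}}=h\Lambda_n-\frac{h^2}2J_n,\qquad
\Lambda_n=\frac{\bar\xi^\top\Phi\Gamma^{-1}y}{\sqrt n},\qquad
J_n=\frac{\bar\xi^\top\Phi\Gamma^{-1}\Phi\bar\xi}{n}.
$$

Under $Q_{n,0}$, $\Lambda_n$ is conditionally $N(0,J_n)$. Now use (5), together with Lemma A.4 if $\tau>0$, or with (S) and $\bar\xi\sim N(0,sI)$ if $\tau=0$. This gives

$$
J_n\xrightarrow{p}J=\frac{\mathcal I}{\sigma^2}\int\Psi^2\,dF\ \in\ \Big(0,\ \frac{\nu+\varepsilon}{V(\tau)}\Big).
$$

The family $Q_{n,h}$ is thus locally asymptotically normal with information $J$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) then gives, for any estimators $\widehat\alpha_n$,

$$
\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}\mathrm E_{Q_{n,h}}\mathcal L(\sqrt n\,\widehat\alpha_n-h)\ \ge\ \mathrm E\,\mathcal L(J^{-1/2}\zeta).
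$$

The loss is bounded and uniformly continuous. By Steps 1–3, each expectation on the left is therefore at most the supremum risk of $\widehat\alpha_n$ over $\Theta_n(\rho_n,\delta_n)$, plus $o(1)$. Letting $\varepsilon\downarrow0$ proves both statements. ∎

It remains to prove the four lemmas. The first three use the reductions made at the start of the proof.

**Lemma A.1.** *Uniformly over $P\in\mathcal P(\delta_n)$, $\|K\|=O_p(\log n)$, and $\int f\,dF_n\to\int f\,dF$ in probability for every polynomial $f$. Moreover, for each $\varepsilon>0$ there is a polynomial $\Psi$ with $\Psi(0)=1$ and $0<\int\Psi^2dF<\nu+\varepsilon$.*

*Proof.* Let $Y_i=X_iX_i^\top/(C_0p)$. Since $0\preceq Y_i\preceq I$,

$$
\mathrm Ee^{Y_i}\preceq I+2\mathrm EY_i\preceq(1+4/p)I.
$$

Applying the Golden–Thompson inequality $n$ times gives $\mathrm E\operatorname{tr}\exp(\sum_iY_i)\le pe^{4n/p}$. The matrices $\sum_iY_i$ and $K/C_0$ have the same nonzero eigenvalues, so

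$$
\mathrm E\operatorname{tr}(e^{K/C_0}-I)\le p(e^{4n/p}-1)\le4e^{4C_0}n. \tag{7}
$$

Markov's inequality gives the bound on $\|K\|$.

Samples from $P$ and $P_0$ can be coupled to differ in $O_p(n\delta_n)=o_p(n)$ rows. Their Gram matrices then differ by a matrix of rank $o_p(n)$, so $F_n\to F$ under $P$ as well. By (7), all moments converge and $F$ has an exponential moment.

Polynomials are therefore dense in $L^2(\lambda^2F(d\lambda))$, a space that contains $1/\lambda$. For $\Psi(\lambda)=1-\lambda f(\lambda)$,

$$
\int\Psi^2dF=\nu+\int_{(0,\infty)}\big(1/\lambda-f(\lambda)\big)^2\lambda^2\,F(d\lambda),
$$

which is below $\nu+\varepsilon$ for a suitable polynomial $f$. If the value is zero, replace $\Psi$ by $(1-c)\Psi+c$ for a small $c>0$. ∎

**Lemma A.2.** *For fixed $L$ and large $n$, there are a prior on $g$ with $\mathrm E\|g_j\|^2\le1$ and laws $\bar P_g\in\mathcal P(\delta_n)$ with the following property. If the rows of $X$ are independent draws from $\bar P_g$, then the law of $(g,X)$ is within $4(L+1)n^{-2}$ in total variation of a law that satisfies (4).*

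*Proof.* Define

$$
w_g(x)=\exp\Big\{-\frac t2\sum_{j=0}^Lj\,(x^\top g_j)^2\Big\},\qquad z_g=\int w_g\,dP_0,\qquad dP_g=\frac{w_g}{z_g}\,dP_0.
$$

Let the prior density of $g$ be proportional to $z_g^{\,n}\exp(-\frac p2\sum_j\|g_j\|^2)$. It is proper because $0<z_g\le1$.

If the rows of $X$ are drawn from $P_g$, the factors $z_g$ cancel. The joint density of $(g,X)$, relative to Lebesgue measure times $P_0^n$, is then proportional to

$$
\prod_{j=0}^L\exp\Big\{-\frac12g_j^\top(pI+jtX^\top X)g_j\Big\}.
$$

Given $X$, the $g_j$ are independent $N(0,(pI+jtX^\top X)^{-1})$. This yields (4).

It also shows that the marginal law of $g_j$ is a mixture of centered Gaussian laws with covariance at most $I/p$. Hence $\mathrm E\|g_j\|^2\le1$, and for each fixed $x\in\mathcal X$,

$$
\Pr\{(x^\top g_j)^2>6C_0\log n\}\le2n^{-3}.
$$

Let $\mathcal B_g=\{x:\max_j(x^\top g_j)^2>6C_0\log n\}$. By Fubini's theorem, $\mathrm E\,P_0(\mathcal B_g)\le2(L+1)n^{-3}$.

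Now put $\bar w_g=\max(w_g,1-\delta_n/2)$, $\bar z_g=\int\bar w_g\,dP_0$ and $d\bar P_g=\bar w_g\,dP_0/\bar z_g$. This density lies between $1-\delta_n/2$ and its reciprocal, so $\bar P_g\in\mathcal P(\delta_n)$. Since $t\log n=o(\delta_n)$, for large $n$ we have $\bar w_g=w_g$ outside $\mathcal B_g$. As $\bar P_g\ge(z_g/\bar z_g)P_g$,

$$
\mathrm{TV}(P_g,\bar P_g)\le1-z_g/\bar z_g\le2P_0(\mathcal B_g).
$$

Multiply by $n$ and average over the prior. ∎

**Lemma A.3.** *Let $\Psi(\lambda)=1+\sum_{k=0}^L\psi_k\lambda^{k+1}$. There are constants $c_j=O(t^{-L})$ for which (5) holds uniformly over $\mathcal P(\delta_n)$.*

*Proof.* Take $c_j=(-1)^j\sum_{k=j}^L\binom kj\psi_k/(k!\,t^k)$. The partial fraction identity

$$
\sum_{j=0}^k(-1)^j\binom kj\frac1{1+jx}=\frac{k!\,x^k}{\prod_{j=1}^k(1+jx)}
$$

gives $\Phi=\Psi_t(K)$, where

$$
\Psi_t(\lambda)=1+\sum_{k=0}^L\frac{\psi_k\lambda^{k+1}}{\prod_{j=1}^k(1+jt\lambda)}.
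$$

For $\lambda\ge0$ we have $|\Psi_t(\lambda)|\le C(1+\lambda)^{L+1}$ and $|\Psi_t(\lambda)^2-\Psi(\lambda)^2|\le Ct(1+\lambda)^{2L+3}$. Since $t\to0$, Lemma A.1 completes the proof. ∎

**Lemma A.4.** *Let Assumption 2 hold. Let $W$ be an $n\times q$ standard Gaussian matrix, let $u\sim N(0,\omega^2I)$, and let $\|\pi\|^2\to s$ in probability, with $W,u,\pi$ independent. Put*

$$
d^\circ=W\pi+u,\qquad S=\omega^2I+sWW^\top/q,\qquad \bar\xi=(I-\ell S^{-1})d^\circ.
$$

*Let $G$ be symmetric and independent of $(W,u,\pi)$, with $\|G\|=o_p(\sqrt n)$ and $\operatorname{tr}G/n\to c$ in probability. Then, in probability,*

$$
\operatorname{tr}S^{-1}/n\to1/\ell,\qquad \bar\xi^\top G\bar\xi/n\to c\,\mathcal I,\qquad d^{\circ\top}G\bar\xi/n\to c\,\mathcal I.
$$

*Proof.* The law of $(d^\circ,\bar\xi)$ is invariant under a common rotation of $\mathbb R^n$. By (S) and polarization, it suffices to treat $G=I$.

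Suppose $\tau>0$. The first limit is the Marchenko–Pastur theorem, whose fixed-point equation is the equation defining $\ell$. The law of $(WW^\top,W\pi)$ depends on $\pi$ only through its norm. Changing that norm by $o_p(1)$ changes $d^\circ$ and $\bar\xi$ by $o_p(\sqrt n)$. So we may take $\pi\sim N(0,sI/q)$.

Then $d^\circ\mid W\sim N(0,S)$ and $\|S\|=O_p(1)$. The two quadratic forms concentrate at $\operatorname{tr}(S-2\ell I+\ell^2S^{-1})/n$ and $\operatorname{tr}(S-\ell I)/n$. Both tend to $\omega^2+s-\ell=\mathcal I$.

Suppose $\tau=0$. Then $\ell=\omega^2$, and $A_0=I-\omega^2S^{-1}$ has rank at most $q=o(n)$ and norm at most one. This gives the first limit and $\|A_0u\|=O_p(\sqrt q)$. Also $\|(I-A_0)W\|=O(\sqrt q)$. Hence $\bar\xi=W\pi+o_p(\sqrt n)$, and both forms tend to $s=\mathcal I$. ∎

### A.2 Proof of Theorem 2

The coupling in the proof of Lemma A.1 changes $m$ by $o_p(n)$. So $m/n\to\nu$ along the given sequence. Below, $o_p$ terms for vectors refer to their norms.

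**(i)** Write $v=\beta_n\epsilon+u$, with $u\sim N(0,\omega_n^2I)$ independent of $\epsilon$. Then $\beta_n\to\beta$ and $\omega_n\to\omega$. With $k_n=1-\beta(\alpha-\alpha_0)\to1$,

$$
\widetilde d=\mu+(k_n\beta_n-\beta)\epsilon,\qquad \mu=k_n(Z\pi+X\gamma_d+u)-\beta X\gamma_y.
$$

The pair $(T,\mu)$ is independent of $\epsilon$. Since $\operatorname{tr}T=0$ and $\|T\|\le1$, we have $\epsilon^\top T\epsilon=O_p(\sqrt n)$. Using $X^\top T=0$,

$$
\sqrt n(\widehat\alpha-\alpha)=\frac{n^{-1/2}\epsilon^\top T\mu+o_p(1)}{n^{-1}d^\top T\widetilde d}. \tag{8}
$$

Let $d^\circ=W\pi+(\omega/\omega_n)u$, and define $S$ and $\bar\xi$ as in Lemma A.4. For every fixed vector $b$,

$$
\mathrm E\|Xb\|^2\le2C_0n\|b\|^2. \tag{9}
$$

Since $\rho_n\to0$, it follows that $\mu=d^\circ+o_p(\sqrt n)$ and $d=d^\circ+\beta_n\epsilon+o_p(\sqrt n)$.

We next compare $A$ with $A_0=I-\omega^2S^{-1}$, the ridge smoother built from $W$. Put $\Delta=XB$, $H=ZZ^\top/q$ and $H_0=WW^\top/q$. Then

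$$
A-A_0=\frac\eta q(H+\eta I)^{-1}(\Delta W^\top+Z\Delta^\top)(H_0+\eta I)^{-1}.
$$

Both $\|(H+\eta I)^{-1}Z\|$ and $\|(H_0+\eta I)^{-1}W\|$ are at most $\sqrt{q/(4\eta)}$. By (9), $\|\Delta\|_F^2=O_p(nq\rho_n^2)$. Hence $\|A-A_0\|_F=o_p(\sqrt n)$.

With $f=(H_0+\eta I)^{-1}d^\circ$, we also have

$$
\|(A-A_0)d^\circ\|\le\|\Delta W^\top f/q\|+\sqrt{\eta/q}\,\|\Delta^\top f\|.
$$

The vector $W^\top f/q=(W^\top W+q\eta I)^{-1}W^\top d^\circ$ is independent of $X$ and has norm $O_p(1)$. For $\tau>0$ the norm bound follows from the operator bound above. For $\tau=0$ it holds because the smallest singular value of $W$ is of order $\sqrt n$. By (9), the first term is $o_p(\sqrt n)$.

The vector $f$ is spherically distributed, independent of $\Delta$, and of norm $O_p(\sqrt n)$. So $\|\Delta^\top f\|^2=O_p(\|\Delta\|_F^2)$, and the second term is also $o_p(\sqrt n)$.

The law of $A_0$ is rotation invariant, and $A_0$ is independent of $M$. Applying (S) to each vector of an orthonormal basis of the range of $M$ gives

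$$
\frac{\operatorname{tr}(MA)}m=\frac{\operatorname{tr}(MA_0)}m+o_p(1)=\frac{\operatorname{tr}A_0}n+o_p(1)\xrightarrow{p}1-\frac{\omega^2}\ell.
$$

Together, these estimates yield $T\mu=(\omega^2/\ell)M\bar\xi+o_p(\sqrt n)$. Lemma A.4 with $G=M$, and the bound $\epsilon^\top T\mu=O_p(\sqrt n)$, now give

$$
\frac{\|T\mu\|^2}n\xrightarrow{p}\frac{\omega^4}{\ell^2}\,\nu\mathcal I,\qquad
\frac{d^\top T\widetilde d}n\xrightarrow{p}\frac{\omega^2}{\ell}\,\nu\mathcal I.
$$

Given $(T,\mu)$, the variable $\epsilon^\top T\mu$ is centered normal with variance $(\sigma^2+o(1))\|T\mu\|^2$. So (8) converges in distribution to $N(0,\sigma^2/(\nu\mathcal I))$.

**(ii)** Given $X$, the rotated data follow model (1) with $m$ observations and no controls, whatever the values of $B$, $\gamma_y$ and $\gamma_d$. Since $q/m\to\tau/\nu$, the proof of (i) with $X=0$ gives $\sqrt m(\check\alpha-\alpha)\xrightarrow{d}N(0,V(\tau/\nu))$. This is the first claim.

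Now take $\widetilde d=d$ and any fixed $\eta>0$, still working with the rotated data. Because $\operatorname{tr}T=0$, we have $\epsilon^\top Td=O_p(\sqrt m)$. For the denominator, argue as in Lemma A.4. If $\tau=0$, then $d^\top Td/m\to s$. If $\tau>0$, then

$$
d^\top Td/m=s\operatorname{tr}(TH)/m+o_p(1).
$$

Its limit is $s$ times the covariance of $\lambda$ and $\lambda/(\lambda+\eta)$ under a nondegenerate Marchenko–Pastur law, which is positive. ∎

### A.3 Proof of Theorem 3

**(i)** Assumption 1(i) follows from Bernstein's inequality. For some $c>0$, the matrix $K$ dominates $c$ times the matrix $(x_i^\top x_j/p)_{i,j}$. The Marchenko–Pastur theorem therefore gives $\nu\le\max(1-\tau_x,0)$. On the other hand,

$$
\max(1-p/n,0)\le m/n\le\nu+o_p(1),
$$

where the last step uses weak convergence. Both claims follow.

**(ii)** We have $\|X_i\|^2\le kp$ and $\mathrm E(b^\top X_i)^2\le kp\sum_jb_j^2\,\mathrm Ex_{ij}\le kC\|b\|^2$. This gives Assumption 1(i).

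For Assumption 3 we use the argument of Lück (1994). The matrix $K$ has integer entries, so the product of its nonzero eigenvalues is a positive integer. Their logarithms thus have a nonnegative sum. Since $\log\lambda\le\lambda$ and $\operatorname{tr}K\le kn$,

$$
F_n\big((0,\varepsilon)\big)\le\frac{k}{\log(1/\varepsilon)},\qquad 0<\varepsilon<1. \tag{10}
$$

Together with $F_n\to F$, this implies $m/n=F_n(\{0\})\to\nu$.

**(iii)** For $k=1$, the rank is the number of occupied levels, and (3) is immediate. The convergence of $F_n$ follows from the argument below.

Put $c=k/\tau_x$. Coja-Oghlan et al. (2019, Theorem 1.1) consider a uniformly random zero–one matrix with $p$ columns, $k$ ones in each row, Poisson$(c)$ column sums and about $cp/k$ rows. They show that its rank over any field, divided by $p$, converges in probability to

$$
1-\max_{0\le x\le1}\Big\{e^{-cx^{k-1}}-\frac ck\big(1-kx^{k-1}+(k-1)x^k\big)\Big\}. \tag{11}
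$$

Consider the row–column incidence graph in their model and in ours. In both, the fixed-depth neighborhoods of two random rows converge to independent copies of the same random tree. In this tree each row has $k$ columns, and each column has a Poisson$(c)$ number of further rows. So averages of bounded local functions converge in probability to the same limits in the two models.

Deleting the columns with more than $D$ ones changes the Gram matrix by a matrix of rank $O(n/D)$. After the deletion the spectrum is bounded, and each spectral moment is an average of a bounded local function. Letting $D\to\infty$ shows that $F_n$ has the same limit $F$ in both models.

By (10), in both models the rank divided by the number of rows tends to $1-F(\{0\})$. Hence $1-\nu$ equals $\tau_x$ times (11), which is (3). ∎
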